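# Trading Priority Levels for Grounding Size in Learning Weak Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a limit of *Learning from Ordered Answer Sets*, in which preferences are learned as weak constraints under a bias that fixes the available weights and priority levels. We consider tasks in which only weak constraints are learned and the background knowledge has none, and we count the ground weak constraints in a solution. Every solvable task of this kind with $m$ ordering examples has a solution of size $m$ on $m$ levels. We show that with $\ell$ levels, weights $\pm1$, distinct tuples and unrestricted bodies, the worst-case size is $m\cdot 2^{\Theta((m/\ell)^{1/3})}$, once $m/\ell$ exceeds a constant. The lower bound comes from an explicit timetabling task, and the upper bound holds for every solvable task. Both follow from a general trade-off between size, levels, weights and the number $k$ of weak constraints that may share a tuple. The trade-off is tight up to a constant factor in the number of examples whenever the size is at least $m$ times a fixed power of $k$.

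**Keywords:** Inductive Logic Programming, Preference Learning, Answer Set Programming, Lower Bounds

## 1 Introduction

One attraction of logic-based preference learning is that its output can be short enough to read. In Answer Set Programming (ASP), preferences are written as *weak constraints*. Each has a weight, a priority level, and a tuple of terms which determines when two penalties are counted as one.

Law et al. (2015) introduced *Learning from Ordered Answer Sets* ($ILP_{LOAS}$), in which weak constraints are induced from comparisons between partial interpretations, and the algorithm ILASP2 for solving such tasks. Their mode bias fixes a set of weights and a number of levels, and their experiments use weights $\pm1$ on two levels. They also discuss when solutions exist in an unrestricted search space, and observe that a bias may exclude them. This leaves open how much is lost by bounding the weights and levels, even if every body is allowed.

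In this paper, we answer that question for *ranking tasks*. In these tasks, as in the scheduling experiments of Law et al., the background knowledge has no weak constraints and the hypothesis has nothing else. Suppose a hypothesis may have $s$ ground weak constraints, $\ell$ levels and weights of magnitude at most $w$, and that at most $k$ ground weak constraints may share a tuple. For a task with $m$ ordering examples, put $\lambda=\log(2s/m)$. We prove that the point at which these resources stop being sufficient for all solvable ranking tasks is

$$m=\Theta\big(\ell\,\lambda\,(\lambda+k)\,(\lambda+\log w)\big),$$

provided that $s\ge k^{\kappa}m$ for an absolute constant $\kappa$. When tuples are distinct ($k=1$), this covers every $s\ge m$.

Our running example is a timetabling task with $m$ ordering examples, which is solved by $m$ weak constraints on $m$ levels. With two levels, weights $\pm1$ and distinct tuples, every solution has $2^{\Omega(m^{1/3})}$ ground weak constraints. Under the same restrictions, a hypothesis with a polynomial grounding respects only $O(\log^3 m)$ of the examples. These bounds concern the hypotheses themselves, so no improvement to the search algorithm can avoid them.

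Section 2 recalls the framework. Section 3 presents the timetabling task and the lower bound, and Section 4 the matching construction. Section 5 draws consequences for the choice of bias. Related and future work follow, and all proofs are in the appendix.

## 2 Background

We write $AS(P)$ for the set of answer sets of a program $P$, and assume that all groundings are finite. Logarithms are to base 2.

A ground *weak constraint* has the form

$$:\sim b_1,\dots,b_n,\ \mathtt{not}\ c_1,\dots,\mathtt{not}\ c_{n'}.\ [v@l,t_1,\dots,t_o]$$

with integer weight $v$ and level $l$. Its *tuple* is $(v,l,t_1,\dots,t_o)$. An answer set $A$ *incurs* a tuple if it satisfies the body of at least one ground weak constraint with that tuple. The *cost* of $A$ at level $l$ is the sum of the weights of the tuples of level $l$ that it incurs. Thus a tuple shared by several weak constraints is charged once, on the disjunction of their bodies.

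An answer set $A$ *dominates* $A'$ if their costs differ at some level and $A$ has the lower cost at the highest such level. Weak constraints do not change which interpretations are answer sets.

A *partial interpretation* is a pair $e=\langle e^{inc},e^{exc}\rangle$ of sets of ground atoms. An answer set *extends* $e$ if it contains $e^{inc}$ and is disjoint from $e^{exc}$. We write $body(e)$ for the conjunction of literals that expresses this.

An *ordering example* is a pair $\langle e,f\rangle$ of partial interpretations. A program *cautiously respects* it if every answer set extending $e$ dominates every answer set extending $f$. It *bravely respects* it if this holds for at least one such pair of answer sets.

An $ILP_{LOAS}$ task (Law et al. 2015) consists of background knowledge $B$, a search space, positive and negative examples, and sets $O^b$ and $O^c$ of orderings between positive examples. A hypothesis $H$ from the search space is a *solution* if:

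- every positive example, and no negative example, is extended by an answer set of $B\cup H$; and
- $B\cup H$ respects $O^b$ bravely and $O^c$ cautiously.

## 3 Ranking with Bounded Hypotheses

To isolate the effect of weights, levels and tuples, we place no restriction on bodies.

**Definition 1.** A *ranking task* is an $ILP_{LOAS}$ task in which $B$ has no weak constraints, every positive example is extended by an answer set of $B$, there are no negative examples, and a hypothesis is any finite set of weak constraints. We write $m=|O^b|+|O^c|$ and assume $m\ge1$. The task is *solvable* if it has a solution.

**Definition 2.** Let $s,\ell,w,k$ be positive integers. Take the grounding of a set $H$ of weak constraints, and discard the instances whose bodies are false in every answer set of $B$. Then $H$ is an *$(s,\ell,w,k)$-hypothesis* if:

1. at most $s$ instances remain;
2. they use at most $\ell$ levels;
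3. their weights have magnitude at most $w$; and
4. each tuple belongs to at most $k$ of them.

An *$(s,\ell,w,k)$-solution* is such a hypothesis which solves the task.

Given a solution, each brave ordering can be replaced by a cautious ordering between the full descriptions of two answer sets that witness it. The new task is solvable, has no more orderings, and its solutions solve the old task. For upper bounds it is therefore enough to consider cautious orderings. For these there is a simple criterion.

**Lemma 1.** *A ranking task with only cautious orderings is solvable if and only if they can be numbered $\langle e_1,f_1\rangle,\dots,\langle e_m,f_m\rangle$ so that*

$$\text{if some } A\in AS(B) \text{ extends both } f_i \text{ and } e_j, \text{ then } i<j. \tag{1}$$

*In that case $\{:\sim body(f_i).\,[1@i]\mid 1\le i\le m\}$ is an $(m,m,1,1)$-solution.*

**Example 1.** Let $B$ choose freely whether $p$ and $q$ hold, and let $\langle\{q\},\emptyset\rangle$ be cautiously preferred to both $\langle\{p\},\emptyset\rangle$ and $\langle\emptyset,\{p\}\rangle$. Each example extends to a model of $B$, none extends another, and there is no cyclic chain of orderings. Yet an answer set containing $q$ would have to dominate itself, so there is no solution of any kind. The sufficient conditions in Theorem 1 of Law et al. (2015) therefore need strengthening, and we use Lemma 1 in their place.

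We now define the running example. It has $m$ days, and day $i$ has slots $1,\dots,i$.

**Definition 3.** The *staircase task* $T_m$ has background knowledge $B_m$, consisting of the facts $\mathtt{slot}(i,j)$ for $1\le j\le i\le m$ and the rule

$$\mathtt{0\{assign(D,S)\}1\leftarrow slot(D,S)}.$$

Let $R_i=\{\mathtt{assign}(i,j)\mid 1\le j\le i\}$ be *row* $i$, and let $C_j=\{\mathtt{assign}(i,j)\mid j\le i\le m\}$ be *column* $j$. The positive examples are $e_i=\langle\emptyset,C_i\rangle$ and $f_i=\langle R_i,\emptyset\rangle$ for $1\le i\le m$. The orderings are the pairs $\langle e_i,f_i\rangle$, and all are cautious.

The $i$th example says that any timetable which never uses slot $i$ is better than any timetable in which day $i$ is fully booked.

**Example 2.** Row $i$ and column $j$ are disjoint exactly when $i<j$, so $T_m$ satisfies (1). It has three small solutions, each of which relies on a different resource.

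| Weak constraints | Size | Levels | Largest weight | Sharing |
|---|---|---|---|---|
| $:\sim body(f_i).\,[1@i]$ for all $i$ | $m$ | $m$ | $1$ | $1$ |
| $:\sim body(f_i).\,[2^i@1]$ for all $i$ | $m$ | $1$ | $2^m$ | $1$ |
| $:\sim body(f_i).\,[1@1,t]$ for all $t\le i$ | $m(m+1)/2$ | $1$ | $1$ | $m$ |

Our first theorem shows that the four resources cannot all be small. For fixed $\ell,w,k$, write

$$\mathrm{cap}(\lambda)=\ell\,\lambda\,(\lambda+k)\,(\lambda+\log w).$$

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. Let $H$ be an $(s,\ell,w,k)$-hypothesis such that $B_m\cup H$ cautiously respects $n\ge1$ of the orderings of $T_m$, and suppose $s\ge kn$. Then*

$$n\le c_1\,\mathrm{cap}\big(\log(2s/n)\big).$$

Since $s$ is only an upper bound on the size of $H$, the assumption $s\ge kn$ can always be met by increasing $s$.

The intuition is as follows. Take a random timetable, and divide the orderings into consecutive stages. Filling a row and emptying a column of a stage moves the cost into an interval that belongs to that stage. If $H$ is small, then for many stages the effect of these changes is a polynomial of low degree. Such a polynomial cannot jump from the cost of the random timetable into an interval that is both distant and short. The intervals must therefore grow geometrically, which soon exhausts the range of costs that $H$ can express.

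## 4 A Matching Construction

We now show that no solvable ranking task is harder than the staircase by more than a constant factor in the number of examples. The main step handles a group of orderings on one level with unit weights.

**Lemma 2.** *There is an absolute constant $C\ge1$ with the following property. Let $d\ge2$ be a power of two, and let $r$ be an integer with $1\le r\le 2^d$. Given at most $d^3r$ orderings $\langle e_i,f_i\rangle$ satisfying (1), there is a set of at most $2^{Cd}$ ground weak constraints, with weights $\pm1$ on one level, whose cost function $G$ on $AS(B)$ satisfies:*

*(a) $G(A)=0$ if $A$ extends none of the $f_i$, and $G(A)>0$ otherwise;*

*(b) $G(A)<G(A')$ whenever $A$ extends $e_i$ and $A'$ extends $f_i$.*

*At most $Cdr$ of these weak constraints share a tuple. If $r=1$, their tuples can be taken distinct.*

By (1), the last $f_i$ that an answer set extends comes before the first $e_j$ that it extends. It is enough to assign a cost that corresponds to any position between these two indices.

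When the indices are far apart, a rough estimate of the position will do. When they are close, more precision is needed, but the evidence is confined to a short interval and is cheaper to detect. We therefore start from a rough estimate and correct it at successively finer scales. Each correction is exactly zero unless the two indices are close at its scale. The degrees of the corrections form a convergent series, which is why no logarithmic factor is lost.

Groups are then combined using the available levels and weights.

**Theorem 2.** *There are absolute constants $c_2>0$ and $\kappa\ge1$ such that, if $s\ge k^\kappa m$ and*

$$m\le c_2\,\mathrm{cap}\big(\log(2s/m)\big),$$

*then every solvable ranking task with $m$ orderings has an $(s,\ell,w,k)$-solution.*

The solution is ground. Its bodies are conjunctions of examples, or of descriptions of the witnesses of brave orderings, and its tuples contain fresh identifiers. It need not lie in a search space that also restricts bodies or identifiers. Theorem 1, on the other hand, applies to hypotheses from any search space of weak constraints.

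## 5 Consequences for the Mode Bias

We begin with unit weights and distinct tuples.

**Corollary 1.** *Let $s(m,\ell)$ be the least $s$ such that every solvable ranking task with $m$ orderings has an $(s,\ell,1,1)$-solution. Whenever $m/\ell$ exceeds an absolute constant,*

$$s(m,\ell)=m\cdot2^{\Theta((m/\ell)^{1/3})},$$

*and the lower bound holds for $T_m$.*

In this setting, guaranteeing solutions of linear size takes $\Omega(m)$ levels, and guaranteeing polynomial size takes $\Omega(m/\log^3m)$. The second statement extends to all weights and amounts of sharing.

**Corollary 2.** *Let $\ell,w,k$ be functions of $m$. There is a polynomial $s(m)$ such that every solvable ranking task with $m$ orderings has an $(s(m),\ell,w,k)$-solution if and only if*

$$\ell\,(k+\log m)\log(mw)=\Omega(m/\log m).$$

Later versions of ILASP may leave an example uncovered in return for a penalty (Law 2023). On the staircase, a small hypothesis must leave almost every ordering uncovered.

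**Corollary 3.** *Suppose $s$ and $w$ are polynomial in $m$, $\ell=O(1)$ and $k=O(\log m)$. Then an $(s,\ell,w,k)$-hypothesis cautiously respects only $O(\log^3m)$ orderings of $T_m$. Conversely, any $O(\log^3m)$ orderings of any solvable ranking task are respected by some $(m^{O(1)},1,1,1)$-hypothesis.*

**The bias of Law et al. (2015).** In their search space, a tuple lists all the terms of the body, so different instances of one rule have different tuples. If a rule identifier is added to the tuple, as in the example in their appendix, every hypothesis has $k=1$.

The lower bounds for $k=1$ also hold without identifiers, after renaming atoms. Name each slot of $T_m$ by a single constant, and allow only the resulting unary predicate $\mathtt{assign}$ in bodies. Two ground weak constraints with the same tuple then mention the same slots, so their bodies are equivalent or mutually exclusive on $AS(B_m)$. After deleting duplicates, we can give them distinct tuples without changing any cost.

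With two levels and weights $\pm1$, every solution of $T_m$ under either convention therefore has $2^{\Omega(m^{1/3})}$ ground instances. If the number of variables per rule is bounded, each rule has polynomially many instances, and the same bound holds for the number of rules. We make no claim about the length of first-order hypotheses with unboundedly many variables.

## 6 Related Work

Deciding whether a propositional $ILP_{LOAS}$ task has a solution is $\Sigma_2^P$-complete (Law et al. 2015), and this remains so with context-dependent examples (Law et al. 2016). Law et al. (2018) compare learning frameworks by their complexity and generality, and Law (2023) improves the search by conflict analysis. Our bounds concern the size of the solutions that such a search must find. We know of no earlier bounds on that size in terms of the weights, levels and sharing permitted.

Priority levels can be eliminated by rescaling weights; see Lierler (2024) for a treatment that covers weak constraints. We use this standard transformation in both proofs. Applied to the solution in Lemma 1, and followed by splitting into unit weights, it gives size $m\cdot 2^{O(m/\ell)}$. Corollary 1 shows that the optimal exponent is the cube root of this one.

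Coste-Marquis et al. (2004) compare the succinctness of preference languages, and Uckelman et al. (2009) study weighted goals as representations of utility functions. Those works represent a given preorder or utility function. A learner may choose any ranking consistent with the examples, and Theorem 1 holds for all such choices. The numbering in Lemma 1 is similar in spirit to the ranking of defaults by Pearl (1990).

The closest mathematical results concern polynomial threshold functions for decision lists. Beigel (1994) proved that degree $d$ requires weight $2^{\Omega(n/d^2)}$ for a particular list of length $n$, and our doubling argument is modelled on his. Klivans and Servedio (2006) obtained nearly matching upper bounds by approximating blocks of the list and combining them with growing weights, a scheme we also follow. Podolskii and Proskurin (2022) improved their bound to $2^{O(n/d^2+d\log d)}$, using approximations whose precision varies with the input.

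Our setting differs in three ways. A hypothesis must respect $m$ thresholds at once, its bodies have no bound on their length, and its shared tuples express disjunctions. The corrections in Lemma 2 deal with the first difference, and the restriction argument in Theorem 1 deals with the other two.

Transferring degree lower bounds to size lower bounds is a well-established method; see Krause and Pudlák (1998) and, for random restrictions of conjunctions, Chattopadhyay et al. (2025). Opposing a full row to an empty column is a familiar device in query complexity. Our rounding step is the sampling argument of Bruck and Smolensky (1992).

## 7 Conclusion and Future Work

We have determined, up to a constant factor, how many ordering examples of a solvable ranking task can always be respected with given bounds on grounding size, levels, weights and sharing, provided $s\ge k^\kappa m$. The worst case already occurs when the background knowledge is a free choice of timetable slots. With unit weights and distinct tuples, a fixed number of levels can raise the number of ground weak constraints from $m$ to $2^{\Theta(m^{1/3})}$, and no further.

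Two questions remain open. One is the exact trade-off when $s<k^\kappa m$, where tuples may be heavily shared but the grounding is small. The other is how far rules with many variables can shorten the solutions whose groundings we have shown to be large.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Suppose the task has a solution. Dominance is a lexicographic comparison on a finite set, so there is an integer function $\varphi$ on $AS(B)$ such that $A$ dominates $A'$ exactly when $\varphi(A)<\varphi(A')$. Let $\theta_i$ be the maximum of $\varphi$ over the answer sets extending $e_i$, and number the orderings so that $\theta_1\le\dots\le\theta_m$. If $A$ extends $f_i$ and $e_j$, then $\theta_i<\varphi(A)\le\theta_j$, so $i<j$.

Conversely, assume (1) and take the stated hypothesis. An answer set extending $e_i$ has cost 0 at every level from $i$ upwards. One extending $f_i$ has cost 1 at level $i$ and non-negative costs above it. So the first dominates the second. ∎

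### A.2 Two facts about polynomials

For a real polynomial $q$, let $\|q\|$ be the sum of the magnitudes of its coefficients. This norm is subadditive and submultiplicative. Apart from standard probabilistic inequalities, we use three published results.

- **Symmetrisation** (Minsky and Papert 1969). If $g$ has degree at most $d$ on $\{0,1\}^K$, there is a univariate $q$ of degree at most $d$ such that $q(i)$ is the average of $g$ over the inputs with exactly $i$ ones.
- **The Ehlich–Zeller and Rivlin–Cheney bound** (see Nisan and Szegedy 1994). If $q(0),\dots,q(K)$ lie in an interval of length $L$, and $|q'(x)|\ge D>0$ for some $x\in[0,K]$, then $\deg q\ge\sqrt{DK/(D+L)}$.
- **Approximation of OR** (Buhrman et al. 1999; Sherstov 2020, Theorem 1.4). For $0<\varepsilon\le1/3$, some polynomial of degree $O(\sqrt{K\log(1/\varepsilon)})$ is within $\varepsilon$ of OR on $\{0,1\}^K$. For $\varepsilon<2^{-K}$, the exact polynomial serves.

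**Lemma 3.** *Let $g$ have degree at most $d$ on $\{0,1\}^K$, where $d\ge1$ and $K\ge4d^2$. If $g(y)\in[\alpha,\beta]$ for all $y\ne0$, then $g(0)$ is within distance $\beta-\alpha$ of $[\alpha,\beta]$.*

*Proof.* Suppose the distance is $D>\beta-\alpha$, and symmetrise $g$ to obtain $q$. The values $q(0),\dots,q(K)$ lie in an interval of length $2D$, and $|q(1)-q(0)|\ge D$. By the mean value theorem and the second result above, $d\ge\sqrt{K/3}>d$, a contradiction. ∎

**Lemma 4.** *For $K\ge1$ and $0<\delta\le1/4$, there are $D=O(\sqrt{K\log(1/\delta)})$ and a polynomial $q$ on $\{0,1\}^K$ of degree at most $D$ such that $q(0)=0$, $q(y)\in[1-\delta,1]$ for $y\ne0$, and $\|q\|\le(4e)^D$.*

*Proof.* Let $P$ have degree $D$ and be within $\delta/4$ of OR. Then $(P-P(0))/(1+\delta/2)$ has the required values. Make it multilinear and average it over all permutations of the variables. This gives

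$$q=\sum_{i\le D}\gamma_i\sum_{|S|=i}\prod_{u\in S}y_u .$$

The univariate polynomial $Q(\pi)=\sum_i\gamma_i\binom Ki\pi^i$ has $\|Q\|=\|q\|$. It is the expectation of $q$ when the variables are independently 1 with probability $\pi$, so $|Q|\le1$ on $[0,1]$. Lagrange interpolation at the points $i/D$ gives

$$\|Q\|\le\sum_{i=0}^D\frac{2^DD^D}{i!\,(D-i)!}=\frac{4^DD^D}{D!}\le(4e)^D.\qquad∎$$

### A.3 Proof of Theorem 1

The answer sets of $B_m$ correspond to all truth assignments to its $\mathtt{assign}$ atoms, and every other literal has a constant value. So we may regard each body as a consistent conjunction of literals over these atoms.

Renumber the $n$ respected orderings, together with their rows and columns, as $1,\dots,n$, keeping their order. The rows are pairwise disjoint, as are the columns, and $R_i\cap C_j=\emptyset$ for $i<j$. Put $\lambda=\log(2s/n)$. The assumption $s\ge kn$ gives $\lambda\ge1$ and $k\le2^\lambda$.

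**Step 1: a single cost function.** Number the levels $1,\dots,\ell$ upwards, adding empty levels if necessary. Let $W_h$ be the sum of the magnitudes of the weights of the tuples at level $h$. The costs of any two answer sets at that level differ by at most $W_h$. Put

$$M_h=\prod_{h'<h}(1+W_{h'}),\qquad \varphi(A)=\sum_h M_h\cdot(\text{cost of }A\text{ at level }h).$$

Since $\sum_{h'<h}M_{h'}W_{h'}=M_h-1$, an answer set $A$ dominates $A'$ exactly when $\varphi(A)<\varphi(A')$. By the inequality of arithmetic and geometric means,

$$|\varphi(A)-\varphi(A')|<\prod_h(1+W_h)\le2^{\Lambda},\qquad\text{where }\Lambda=\ell\log(1+sw/\ell). \tag{2}$$

The function $\varphi$ is an integer combination of the indicator functions of the tuples.

Let $\theta_i$ be the maximum of $\varphi$ over the answer sets in which column $i$ is empty. Every answer set in which row $i$ is full has $\varphi>\theta_i$. Some answer set has row $i$ full and column $i+1$ empty, so $\theta_1<\dots<\theta_n$.

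**Step 2: stages and switches.** For a large absolute constant $a$, set

$$p=\frac{\lambda}{8(\lambda+k)},\qquad d=\lceil a\lambda\rceil,\qquad b=\lceil16d^2/p\rceil .$$

Then $b=O(a^2\lambda(\lambda+k))=O(a^22^{2\lambda})$. As $\lambda\ge1$, we can fix $a$ so that

$$2^{d-2\lambda}\ge16b. \tag{3}$$

From now on $b=O(\lambda(\lambda+k))$ and $\log b=O(\lambda)$. If $n<4b$, the theorem holds. Otherwise let $N=\lfloor n/(2b)\rfloor$, so that $N\ge n/(4b)$.

For $1\le t\le N$, *stage* $t$ has $b$ *switches*. They are the sets $R_i\cup C_{i+b}$ for $2b(t-1)<i\le2b(t-1)+b$. Within a stage, every row index is smaller than every column index, so its switches are pairwise disjoint. Each atom lies in at most two stages, one through its row and one through its column.

*Turning on* a switch makes its row full and its column empty. If at least one switch of stage $t$ is on, then

$$\varphi\in I_t=[\alpha_t,\beta_t],\qquad\text{where }\alpha_t=\theta_{2b(t-1)+1}\text{ and }\beta_t=\theta_{2bt}.$$

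The intervals $I_1,\dots,I_N$ are disjoint and increasing, and their endpoints are values of $\varphi$.

Choose an answer set $A_0$ uniformly at random. Independently, declare each switch *live* with probability $p$. For a 0/1 vector $y$ indexed by the live switches of stage $t$, let $A_t(y)$ be $A_0$ with the switches selected by $y$ turned on. Put $g_t(y)=\varphi(A_t(y))$. Then $g_t(0)=\varphi(A_0)$, and $g_t(y)\in I_t$ for $y\ne0$.

**Step 3: many stages have low degree.** Call a tuple $\tau$ *bad at stage $t$* if the indicator that $A_t(y)$ incurs $\tau$ depends on more than $d$ coordinates of $y$.

Fix $\tau$ and $t$, and process the at most $k$ bodies of $\tau$ in turn. For each body, visit in a fixed order the switches of stage $t$ that contain one of its atoms. On the first visit to a switch in the whole process, reveal whether it is live and the values of $A_0$ on it. Abandon the current body on reaching a switch, new or already revealed, which is not live and on which $A_0$ falsifies one of the body's literals.

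Let $Y$ be the number of live switches revealed. An abandoned body is false for every $y$, and every other body depends only on revealed switches. So if $\tau$ is bad, then $Y>d$.

Call the revealing of a switch a *hit* if it causes the current body to be abandoned. There are at most $k$ hits. Given the past, a newly revealed switch is live with probability $p$, and is a hit with probability at least $(1-p)/2$. Consider the quantity

$$2^{\#\text{live switches revealed}}\,(1-4p)^{\#\text{hits}}.$$

At each step it is multiplied by a factor whose conditional expectation is at most $1+p-2p(1-p)\le1$. The process has boundedly many steps, so the final expectation is at most 1. Using $1-x\ge4^{-x}$ for $0\le x\le1/2$, we obtain

$$\mathbb E[2^Y]\le(1-4p)^{-k}\le2^{8pk}\le2^\lambda,\qquad\text{and so}\qquad\Pr[Y>d]\le2^{\lambda-d}.$$

A second condition is also necessary for $\tau$ to be bad. Some body of $\tau$ must have an atom in stage $t$ and have all its literals outside stage $t$ true in $A_0$. This event depends only on atoms outside the stage, so it is independent of $Y$.

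Consider a body with $\nu\ge1$ atoms, of which $\nu_t$ lie in stage $t$. Its literals outside stage $t$ are all true with probability $2^{\nu_t-\nu}$. Since $2^x/x$ is non-decreasing on the positive integers,

$$\sum_{t:\,\nu_t\ge1}2^{\nu_t-\nu}\le\sum_t\frac{\nu_t}{\nu}\le2.$$

Summing over the at most $s$ bodies and using (3), the expected number of bad pairs $(\tau,t)$ is at most

$$2s\cdot2^{\lambda-d}=n\,2^{2\lambda-d}\le\frac n{16b}\le\frac N4 .$$

The number of live switches in a stage has mean $pb\ge16d^2$ and variance at most $pb$. By Chebyshev's inequality, it is below $8d^2$ with probability at most $1/4$.

Call a stage *good* if it has no bad tuple and at least $8d^2$ live switches. The expected number of good stages is at least $N/2$. Fix an outcome with at least this many. At a good stage, $g_t$ is a linear combination of functions of at most $d$ variables each, so it has degree at most $d$.

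**Step 4: doubling.** Let $v=\varphi(A_0)$. If stage $t$ is good and $I_t$ lies above $v$, Lemma 3 gives $\alpha_t-v\le\beta_t-\alpha_t$. Equivalently,

$$\beta_t-v\ge2(\alpha_t-v).$$

The first such interval has $\alpha_t-v\ge1$, and each later one begins above the end of the previous one. If there are $h\ge1$ of them, the last has $\beta_t-v\ge2^h$, so $h\le\Lambda$ by (2).

Symmetrically, at most $\Lambda$ good stages have intervals below $v$. At most one interval contains $v$. Hence $N/2\le2\Lambda+1$, and $n\le4bN\le16b\Lambda+8b$.

Put $x=n/\ell$. Since $1+sw/\ell\le(sw/n)(1+x)$, we have

$$x\le24b(\lambda+\log w)+16b\log(1+x).$$

If $x>32b\log(1+x)$, this gives $x\le48b(\lambda+\log w)$. Otherwise, the inequality $\log(1+x)\le2\sqrt x$ gives $x\le(64b)^2$. Then $\log(1+x)=O(\lambda)$, and so $x=O(b\lambda)$. In both cases $n=O(\ell b(\lambda+\log w))=O(\mathrm{cap}(\lambda))$. ∎

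### A.4 Proof of Lemma 2

Put $J=2\log d$, $b=r2^J$ and $g=bd=d^3r$. Number the orderings from 0. For an answer set, let $z_i$ and $x_i$ indicate whether it extends $f_i$ and $e_i$ respectively. If there are fewer than $g$ orderings, pad with variables that are always 0.

Call $(z,x)\in\{0,1\}^{2g}$ *admissible* if $z_i=x_j=1$ implies $i<j$. By (1), every answer set gives an admissible input. For $z\neq0$, let $lo=\max\{i\mid z_i=1\}$. Let $hi=\min\{j\mid x_j=1\}$, with $hi=\infty$ if $x=0$. Put

$$\rho(t)=2^{t/b},\qquad\mu=1/(8b).$$

A *clause* is a disjunction of at most $4r$ of the $z_i$, or of at most $4r$ of the $x_i$. An empty clause is 0. We first construct a real polynomial $F_0$ whose variables are clauses, with three properties.

- **(i)** Every monomial contains a clause of $z$ variables.
- **(ii)** On admissible inputs with $z\ne0$, we have $\rho(lo)+\mu\le F_0\le\rho(hi)-\mu$.
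- **(iii)** $\deg F_0=O(d)$ and $\|F_0\|=2^{O(d)}$.

**Step 1: the polynomial.** For $0\le j\le J$, let *$j$-block $u$* be the set of indices in $[ur2^j,(u+1)r2^j)\cap[0,g)$. Put $\delta_j=2^{j-J-10}$.

For $u\le u'\le u+3$, consider the 0-blocks contained in the $j$-blocks $u,\dots,u'$. For each of them take the disjunction of its $z$ variables. Let $Z_j[u,u']$ be the polynomial of Lemma 4, with error $\delta_j$, applied to these at most $4\cdot2^j$ clauses. If there are no such blocks, let it be 0.

Thus $Z_j[u,u']$ is exactly 0 if every $z_i$ in its range is 0, and lies in $[1-\delta_j,1]$ otherwise. Define $X_j[u,u']$ in the same way from the $x$ variables.

For $1\le j\le J$ and each non-empty $j$-block $u$, put

$$E_{j,u}=Z_j[u,u]\,\big(1-Z_j[u+1,u+3]\big)\,X_j[u,u+3],\qquad c_{j,u}=\rho\big((u+\tfrac32)r2^j\big).$$

At scale 0 we use one exact test for each index. For $i$ in 0-block $u$, put

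$$E_{0,i}=z_i\,\Big(1-\bigvee_{i<i'<(u+4)r}z_{i'}\Big)\bigvee_{ur\le i'<(u+4)r}x_{i'},\qquad c_{0,i}=\rho(i+\tfrac12).$$

Now define

$$F_{J+1}=4\sum_{u=0}^{d-1}2^uZ_J[u,u],\qquad F_j=F_{j+1}+\sum_uE_{j,u}\,(c_{j,u}-F_{j+1})\quad(j=J,\dots,0).$$

For $j=0$ the sum runs over the indices $i$. Property (i) holds because the $Z_j$ have no constant term.

**Step 2: proof of (ii).** Fix an admissible input with $z\ne0$. Let $u_j$ be the number of the $j$-block containing $lo$. Let $\Delta_j$ be the number of the $j$-block containing $hi$, minus $u_j$, with $\Delta_j=\infty$ if $hi=\infty$.

Put $U=u_J$. Then $2^U\le\rho(lo)<2^{U+1}$, and

$$3\cdot2^U\le F_{J+1}\le8\cdot2^U,\qquad\rho'(t)\ge\frac{2^U}{2b}\ \text{ for }t\ge lo. \tag{4}$$

Let $j\ge1$. If $E_{j,u}\ne0$, then $u\le u_j$ and $hi$ lies in a $j$-block numbered at most $u+3$. So $\Delta_j\le3$ and $u_j-3\le u\le u_j$. In particular, $F_j=F_{j+1}$ if $\Delta_j\ge4$.

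If $\Delta_j\le3$, then $E_{j,u_j}\in[1-2\delta_j,1]$. For the at most three other relevant values of $u$, the middle factor gives $E_{j,u}\in[0,\delta_j]$. Also $0<c_{j,u}<2^{U+5/2}<6\cdot2^U$ for $u\le u_j$. We have

$$F_j-c_{j,u_j}=(1-E_{j,u_j})(F_{j+1}-c_{j,u_j})+\sum_{u\ne u_j}E_{j,u}(c_{j,u}-F_{j+1}).$$

So if $\Delta_j\le 3$ and $|F_{j+1}|\le8\cdot2^U$, then

$$|F_j-c_{j,u_j}|\le5\delta_j\cdot14\cdot2^U\le\tfrac18\,2^{U+j-J}. \tag{5}$$

This in turn gives $|F_j|\le8\cdot2^U$. By downward induction from (4), inequality (5) holds for every $j\ge1$ with $\Delta_j\le3$.

At scale 0, admissibility shows that $E_{0,i}=1$ if $i=lo$ and $\Delta_0\le3$, and $E_{0,i}=0$ otherwise. There are now three cases.

- **$\Delta_0\le3$.** Then $F_0=\rho(lo+\frac12)$. Since $hi\ge lo+1$, (4) gives a margin of at least $1/(4b)$ on each side.

- **The least $j$ with $\Delta_j\le3$ satisfies $1\le j\le J$.** Then $F_0=F_j$. Since $\Delta_{j-1}\ge4$, we have $\Delta_j\ge2$. The point $(u_j+\frac32)r2^j$ therefore lies between $lo$ and $hi$, at distance at least $r2^{j-1}$ from each. By (4), $c_{j,u_j}$ is at least $\frac14 2^{U+j-J}$ from both $\rho(lo)$ and $\rho(hi)$. By (5), $F_0$ keeps a margin of at least $\frac18 2^{U+j-J}\ge\mu$.

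- **Every $\Delta_j$ is at least 4.** Then $F_0=F_{J+1}$. Here $\rho(lo)<2\cdot2^U$ and $\rho(hi)\ge16\cdot2^U$, so (4) gives a margin of at least 1.

**Step 3: proof of (iii).** For $j\ge1$, Lemma 4 shows that each $E_{j,u}$ has degree $O(D_j)$ and norm $2^{O(D_j)}$, where $D_j=\sqrt{2^j(J-j+10)}$. Since $2^{J/2}=d$,

$$\sum_{j=1}^JD_j\le d\sum_{i\ge0}2^{-i/2}\sqrt{i+10}=O(d).$$

Also $F_{J+1}$ has degree $O(d)$ and norm $2^{O(d)}$, and each $E_{0,i}$ has degree at most 3 and norm at most 2. The degree bound follows.

Every $c_{j,u}$ is at most $2^{d+2}$. Writing $L_j=\|F_j\|+2^{d+2}$, the recurrence gives

$$L_j\le L_{j+1}\Big(1+\sum_u\|E_{j,u}\|\Big).$$

The sum has at most $d^3$ terms for $j\ge1$, and $g\le d^32^d$ terms for $j=0$. Hence $\log L_0=O(d+J\log d)=O(d)$.

**Step 4: unit weights.** Let $L=\|F_0\|$ and $N=\lceil8gL^2/\mu^2\rceil$, so that $N=2^{O(d)}$. Draw $N$ monomials of $F_0$ independently, each with probability proportional to the magnitude of its coefficient. Let $G$ be their sum, each taken with the sign of its coefficient.

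At any input, $G'=(L/N)G$ has expectation $F_0$. Hoeffding's inequality gives

$$\Pr\big[|G'-F_0|\ge\mu\big]\le2\exp\big(-N\mu^2/(2L^2)\big)\le2e^{-4g}.$$

There are at most $4^g$ inputs, so some draw has $|G'-F_0|<\mu$ on all of them. Fix such a draw.

On admissible inputs, (i) gives $G'=0$ if $z=0$, and (ii) gives $\rho(lo)<G'<\rho(hi)$ otherwise. This proves (a).

If $A$ extends $e_i$, then $hi\le i$, so $G'(A)<\rho(i)$. This also holds when $z=0$, since $\rho(i)\ge1$. If $A'$ extends $f_i$, then $lo\ge i$, so $G'(A')>\rho(i)$. This proves (b).

**Step 5: translation into weak constraints.** Each sampled monomial is a product of $D=O(d)$ clauses $K_1,\dots,K_D$. By inclusion–exclusion,

$$\prod_{h=1}^DK_h=\sum_{\emptyset\ne S\subseteq\{1,\dots,D\}}(-1)^{|S|+1}\bigvee_{h\in S}K_h .$$

Thus $G$ is a signed sum of $2^{O(d)}$ disjunctions, each of $O(dr)$ variables. Give each disjunction a fresh tuple, with its sign as the weight. For each of its variables other than padding, add a weak constraint with that tuple and with body $body(f_i)$ or $body(e_i)$, as appropriate. This gives $2^{O(d)}$ weak constraints with cost function $G$, of which $O(dr)$ share any one tuple.

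If $r=1$, we may instead expand each clause, which has at most four variables, into at most 15 signed conjunctions. Multiplying out writes $G$ as a signed sum of $2^{O(d)}$ conjunctions of variables. Those containing padding vanish, and each of the others becomes one weak constraint with its own tuple. ∎

### A.5 Proof of Theorem 2

As explained in Section 3, we may assume that all orderings are cautious and satisfy (1). Let $C$ be the constant of Lemma 2 and take $\kappa=2C$. Put $\sigma=s/m$ and $\lambda=1+\log\sigma$, so that $k\le\sigma^{1/(2C)}$.

We claim that there is a positive integer $g=\Omega(\lambda^2(\lambda+k))$ with the following property. Any group of at most $g$ consecutive orderings has a cost function satisfying (a) and (b) of Lemma 2, given by at most $\sigma$ weak constraints with weights $\pm1$, of which at most $k$ share a tuple.

- If $\log\sigma<2C$, then $\lambda$ and $k$ are bounded by constants. Take $g=1$ and the single weak constraint with body $body(f_i)$ and weight 1.

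- Otherwise, let $d$ be the largest power of two with $Cd\le\log\sigma$. Then $d\ge2$, $d=\Theta(\lambda)$ and $k<2^d$. Apply Lemma 2 with $r=\max(1,\lfloor k/(Cd)\rfloor)$. The size is at most $2^{Cd}\le\sigma$. The sharing is 1 if $r=1$, and at most $Cdr\le k$ otherwise. Finally, $g=d^3r=\Omega(d^2(d+k))$.

Split the orderings into at most $\lceil m/g\rceil$ consecutive groups, with cost functions $G_1,G_2,\dots$ built on disjoint sets of identifiers. At most $m\sigma=s$ weak constraints are used.

Suppose ordering $i$ lies in group $h$, that $A$ extends $e_i$, and that $A'$ extends $f_i$. By (b), $G_h(A)<G_h(A')$. For $h'>h$, conditions (1) and (a) give $G_{h'}(A)=0\le G_{h'}(A')$. So comparing these functions lexicographically, with later groups first, respects every ordering.

Each $G_h$ takes integer values in $[0,M-1]$, where $M=\lfloor\sigma\rfloor+1\le2^\lambda$. Put

$$q=1+\Big\lfloor\frac{\log w}\lambda\Big\rfloor\ge\frac{\lambda+\log w}{2\lambda}.$$

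Place $q$ consecutive groups on each level, with later groups on higher levels, and multiply their weights by $1,M,\dots,M^{q-1}$. This preserves the lexicographic comparison, and $M^{q-1}\le w$.

At most $\ell$ levels are used if $m\le\ell gq$. Since $\ell gq=\Omega(\mathrm{cap}(\lambda))$, the theorem follows. ∎

### A.6 Proofs of the corollaries

**Corollary 1.** For $w=k=1$ and $\lambda\ge1$, we have $\ell\lambda^3\le\mathrm{cap}(\lambda)\le2\ell\lambda^3$. Theorem 2 applies once $s\ge m$ and $\log(2s/m)\ge(m/(c_2\ell))^{1/3}$, which gives the upper bound.

Suppose $T_m$ has an $(s,\ell,1,1)$-solution, and put $s'=\max(s,m)$. Theorem 1 gives $\log(2s'/m)\ge(m/(2c_1\ell))^{1/3}$. When the right-hand side is at least 2, this forces $s'=s$ and $\log(s/m)\ge\frac12(m/(2c_1\ell))^{1/3}$. ∎

**Corollary 2.** Suppose a polynomial $s(m)$ exists. For values of $m$ with $k\ge m$, the stated condition is immediate. For the others, apply Theorem 1 with $n=m$ and size bound $\max(s(m),m^2)$. Then $\lambda=O(\log m)$, and the condition follows.

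Conversely, suppose the condition holds. It still holds after replacing $k$ by $\min(k,m)$. Take $s=m^a$ with $a\ge\kappa+1$. Then $s\ge k^\kappa m$, and

$$\mathrm{cap}\big(\log(2s/m)\big)\ge(a-1)\,\ell\,(k+\log m)\log(mw)\log m .$$

For a large enough constant $a$, Theorem 2 applies to all large $m$. For each of the finitely many remaining values of $m$, it applies with some finite $s$. ∎

**Corollary 3.** For the first statement, apply Theorem 1 with size bound $\max(s,km)$. Each of $\lambda$, $k$ and $\log w$ is $O(\log m)$, so $n=O(\log^3m)$.

For the second, let $n=O(\log^3 m)$ be the number of chosen orderings. Apply Theorem 2 to the task consisting of these orderings, with $\ell=w=k=1$ and $s=nm^a$. Here $\mathrm{cap}(\log(2s/n))\ge a^3\log^3m$, which is sufficient for a large enough constant $a$. ∎
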